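# Tight Bounds on Constraint Generation for the Shared Multicast Tree Problem in Random Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Ivanova and Haugland compute lower bounds for the Shared Multicast Tree (SMT) problem from a model with one flow for every pair of destinations, generating the pairs one matching at a time. We determine, up to constant factors, what any rule for selecting pairs can achieve on random instances. There are $n$ nodes placed uniformly in a square, $k$ of them are destinations, and power equals distance raised to an exponent $\alpha\in[2,3)$. For every budget $q\ge k/4$, the expected bound from the best $q$ pairs is a fraction $\Theta(\Psi(k/n)+\Psi(q/k^2))$ of the expected bound from all pairs. Here $\Psi(\eta)=\eta^{(3-\alpha)/2}$ if $\alpha>2$, and $\Psi(\eta)=\sqrt\eta\ln(16/\eta)$ if $\alpha=2$.

When $k/n$ is small enough, a fixed fraction of the full bound thus requires $\Omega(k^2)$ pairs and $\Omega(k)$ matchings, with probability close to one. This remains true if all valid inequalities on the tree variables are added. Pairs chosen without looking at the instance attain the optimal order.

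**Keywords** Wireless communication, multicast tree, LP bound, constraint generation, probabilistic analysis

## 1 Introduction

When several devices in a wireless ad hoc network send messages to one another, routing is simplest if they all use one tree. A device reaches all its intended receivers in a single transmission, and pays only for the most distant one. The SMT problem asks for the tree that minimizes the resulting power, summed over all sources.

Lower bounds for SMT are costly to compute. Ivanova and Haugland (2019) give a model $\mathcal X_2$ whose relaxation is solved quickly, and an extension $\mathcal X_3$ whose relaxation is almost exact in their experiments. The extension has a flow for each pair of destinations, and is too large for direct use. Their constraint generation (CG) scheme starts from $\mathcal X_2$, and in each round adds the flows of a matching of violated pairs. We ask how much can be saved in this way, and how much a better selection of pairs could gain.

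### 1.1 Related problems

In the Minimum Energy Multicast (MEM) problem there is one source, and a generated flow can only raise the cost of that source. In SMT, a flow generated for one source changes the shared fractional tree, and thereby the cost of every other source. This interaction determines the rates proved below.

### 1.2 Contributions

We use the random instances of Ivanova and Haugland, with their exponent $\alpha=2$ extended to $2\le\alpha<3$. Put $\gamma=(3-\alpha)/2$, and define the increasing function $\Psi$ on $[0,1]$ by $\Psi(0)=0$ and

$$
\Psi(\eta)=\begin{cases}\sqrt\eta\,\ln(16/\eta),&\alpha=2,\\ \eta^{\gamma},&2<\alpha<3.\end{cases}
$$

A set of $q\ge1$ pairs is *balanced* if no destination occurs in more than $4q/k$ of them, which is twice the average. Let $k/4\le q\le\binom k2$ and $\eta=q/k^2$. The table gives the expected bound from $q$ pairs, divided by the expected bound from all pairs.

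| Selection of pairs | Relative bound |
|---|---|
| Best possible, knowing the instance | $\Theta(\Psi(k/n)+\Psi(\eta))$ |
| Any balanced set fixed in advance | $\Theta(\Psi(k/n)+\Psi(\eta))$ |
| Worst balanced set, knowing the instance | $\Omega(\Psi(k/n)+\eta^\gamma)$ |

For $2<\alpha<3$, all balanced selections are therefore equally good up to a constant factor. For $\alpha=2$, the last row lacks a logarithm, and we exhibit a selection that does lose it.

The upper bound in the first row holds even if the tree variables are restricted to the convex hull of Steiner trees. It implies that, for small enough $k/n$, CG must with probability close to one build a constant fraction of $\mathcal X_3$ to reach half of its bound.

### 1.3 Scope and structure of the paper

The results concern orders of magnitude. For a small ratio such as $n/k=2$, they only say that the bounds agree within a constant factor.

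Section 2 reviews earlier work, and Section 3 states the models. Section 4 constructs cheap fractional solutions, and Section 5 proves matching lower bounds. Consequences for CG are drawn in Section 6, and Section 7 concludes.

## 2 Literature Overview

Papadimitriou and Georgiadis (2006) introduce shared broadcast trees and give an approximation algorithm. Yuan and Haugland (2012) give an integer programming model, which Ivanova (2016) extends to multicast. Bauer et al. (2008) compare flow formulations of MEM.

The closest work is that of Ivanova and Haugland (2019), to whom the models and the CG scheme are due. Their evaluation of the scheme is experimental. We know of no earlier bound on its progress.

De Graaf and Manthey (2014) analyze optimal power assignments on random points, and Hwang et al. (2016) analyze power-weighted shortest paths. Relaxations of the travelling salesman problem on random points are studied by Goemans and Bertsimas (1991) and by Frieze and Pegden (2017). The exponent 3 is also known as a threshold in the capacity scaling of cooperative networks (Özgür et al. 2007).

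We borrow three standard tools. They are dyadic subdivision (see Yukich 1998), counting of lattice animals (Cox et al. 1993), and dual bounds from nested cuts (see Goemans and Williamson 1995).

## 3 The Constraint Selection Problem

### 3.1 Assumptions and notation

Let $V=\{1,\dots,n\}$ and $D=\{1,\dots,k\}$, where $n\ge4$ and $2\le k\le n$. The nodes are placed independently and uniformly in the square $[0,\sqrt n)^2$. The size of the square does not affect ratios between bounds. We write $|ij|$ for Euclidean distance, and $B(o,r)$ for the closed disc with centre $o$ and radius $r$. The typical spacing of the destinations is
$$L=\sqrt{n/k}.$$

Edge $\{i,j\}$ has cost $p_{ij}=|ij|^\alpha$, and $p(H)$ is the total edge cost of a graph $H$. Almost surely, all costs are distinct. Unless otherwise stated, $2\le\alpha<3$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on $\alpha$ and on a prescribed failure probability, but not on $n$, $k$ or the selected pairs.

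A *Steiner tree* is a tree that contains $D$ and has all its leaves in $D$. For a source $s\in D$, direct the tree away from $s$ and charge each node for its most expensive leaving arc. The SMT cost is the sum of these charges over all $s\in D$, and $z^*$ is its minimum.

### 3.2 The relaxations

For a vector $X$ on the arcs, $\operatorname{in}(X,S)$ and $\operatorname{out}(X,S)$ are its sums over the arcs entering and leaving a node or node set $S$. Variable $y_{ij}$ selects an edge, $X^s_{ij}$ directs it away from $s$, and $\pi^s_{ij}$ selects the power of $i$ for source $s$. All variables lie in $[0,1]$. Define

$$
u_i^s(r)=\sum_{j:\,|ij|\ge r}\pi^s_{ij}\quad(r>0),\qquad \operatorname{cost}(s)=\sum_{i\ne j}p_{ij}\pi^s_{ij}.
$$

The relaxation of $\mathcal X_2$ minimizes $\sum_{s\in D}\operatorname{cost}(s)$ subject to the following constraints for all $s\in D$:

$$\operatorname{in}(X^s,s)=0,\qquad \operatorname{in}(X^s,t)=1\qquad t\in D\setminus\{s\},\tag{1a}$$
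$$y_{ij}\le\operatorname{in}(X^s,i)\le\min\{1,\operatorname{out}(X^s,i)\}\qquad i\notin D,\ j\ne i,\tag{1b}$$
$$X^s_{ij}+X^s_{ji}=y_{ij}\qquad i\ne j,\tag{1c}$$
$$X^s_{ij}\le u^s_i(|ij|)\qquad i\ne j,\tag{1d}$$
$$\sum_{j\ne s}\pi^s_{sj}=1,\qquad\sum_{j\ne i,s}\pi^s_{ij}=\operatorname{in}(X^s,i)\qquad i\notin D.\tag{1e}$$

Let $Q$ be a set of unordered pairs of destinations, and call $s$ and $t$ *partners* if $\{s,t\}\in Q$. Model $\mathcal X_2+Q$ adds, for both orders of each such pair, a unit flow $x^{st}$ from $s$ to $t$ with

$$x^{st}_{ij}=x^{ts}_{ji}\le X^s_{ij}\qquad i\ne j,\tag{2a}$$
$$\sum_{j:\,|ij|\ge r}x^{st}_{ij}\le u^s_i(r)\qquad i\in V,\ r>0.\tag{2b}$$

These are constraints (6d)–(6h) in the manuscript of Ivanova and Haugland. We read the variable $\pi^s_{jk}$ in their (6h) as $\pi^s_{ik}$, in agreement with their explanation and their (9d).

Let $z(Q)$ be the optimal value of the relaxation of $\mathcal X_2+Q$. Taking all pairs gives the LP bound $z_3$ of $\mathcal X_3$, so that
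$$z(\emptyset)\le z(Q)\le z_3\le z^*.$$

We also define a stronger bound $\bar z(Q)\ge z(Q)$. It has flows for *all* pairs, and requires $(X,y,x)$ to be a convex combination of incidence vectors of Steiner trees. The variables $\pi$ are subject to (1d), (1e), and to (2b) for the pairs in $Q$.

### 3.3 Problem definition

**Problem 1** Given a budget $q$, determine the order of $\mathbb E\max_{|Q|\le q}z(Q)$.

The maximum is taken after the instance is drawn. It therefore covers every selection rule, including rules that inspect earlier LP solutions.

## 4 Upper Bounds for Every Selection

The following informal calculation guides the construction. Let a fractional route advance in hops of length $h$, each spread evenly over about $h^2$ senders and $h^2$ receivers. Per unit of length, (1d) charges every source about $h^{\alpha-3}$. Constraint (2b) charges about $h^{\alpha-1}$, but only to sources with a generated flow on the route. If these form a fraction $\theta$ of all sources, the choice $h=\theta^{-1/2}$ gives an average charge of order $\theta^\gamma$.

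### 4.1 Fractional solutions from random trees

Fix the instance, and let $\nu_i$ be the cost of the second cheapest edge at $i$. Let $T$ be a random Steiner tree, with probabilities and expectations denoted $\mathbb P_T$ and $\mathbb E_T$. Let $T_s$ be the union of the paths in $T$ from $s$ to its partners. With empty maxima equal to zero, put

$$
W=\sum_{i\in V}\int_0^\infty\max_{j:\,|ij|\ge r}\mathbb P_T(\{i,j\}\in T)\,d(r^\alpha).
$$

**Lemma 1** *For every $Q$,*
$$
\bar z(Q)\le kW+\sum_{s\in D}\mathbb E_T\,p(T_s)+k\sum_{i\notin D}\nu_i\,\mathbb P_T(i\in T)+\sum_{s\in D}\nu_s .
$$

*Proof* Let $(X,y,x)$ be the expected incidence vector of $T$. For given $s$ and $i$, define
$$
f(r)=\max\Big\{\max_{j:\,|ij|\ge r}X^s_{ij},\ \max_{t:\,\{s,t\}\in Q}\ \sum_{j:\,|ij|\ge r}x^{st}_{ij}\Big\}.
$$
This is a non-increasing step function bounded by $\mathbb P_T(i\in T)$. It drops only at distances $|ij|$ with $j\ne s$. Let $\pi^s_{ij}$ be the drop at $|ij|$. Then $u^s_i=f$, so (1d) and (2b) hold, and the cost at $i$ is $\int f(r)\,d(r^\alpha)$.

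Summed over $i$, the first term of $f$ contributes at most $W$. The second term is at most the expected number of arcs of length at least $r$ that leave $i$ when $T_s$ is directed away from $s$. It contributes at most $\mathbb E_T\,p(T_s)$.

The left hand sides of (1e) do not exceed the right hand sides. Add any deficit at $i$ to the cheapest arc $(i,j)$ with $j\ne s$. Its cost is at most $\nu_i$, which accounts for the last two sums. □

### 4.2 A tree with prescribed hop lengths

Quarter the square repeatedly into half-open *dyadic squares*, stopping at side $R_0\in[1,2)$. In this section, $R$ ranges over the sides that occur. A dyadic square is *active* if it contains a destination. The number of active squares of side $R$ is at most
$$m(R)=\min\{k,n/R^2\}.$$
Summing separately over $R\le L$ and $R>L$ gives

$$
\sum_Rm(R)R\le4kL,\qquad\sum_Rm(R)R^{\alpha-2}\le CkL\,\Psi(k/n).\tag{3}
$$

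A *profile* is a non-random function $\theta\ge0$ with $\theta(R)\le\theta(2R)\le4\theta(R)$. Given a profile, let $h(R)$ be the largest dyadic side not exceeding
$$\max\{R_0,\min\{R,\theta(R)^{-1/2}\}\},$$
where $0^{-1/2}=\infty$. Then $h(R)\le R$ and $h(2R)/h(R)\in\{\frac12,1,2\}$. Moreover,

$$
\min\{1,\theta(R)\}\le\frac4{h(R)^2},\qquad h(R)^{\alpha-3}\le C\big(R^{\alpha-3}+\min\{1,\theta(R)\}^\gamma\big).\tag{4}
$$

The *blocks* of a dyadic square $\sigma$ of side $R$ are its dyadic subsquares of side $h(R)$. Let $b(\sigma)$ be the lower left block. The *skeleton* consists of the blocks in the bottom row, the leftmost column, and the column containing the centre of $\sigma$. It contains the lower left corner of each child of $\sigma$. The *links* of $\sigma$ are:

- all pairs of skeleton blocks that share a side;
- for each child $\sigma'$, the pair formed by $b(\sigma')$ and the block of $\sigma$ containing the lower left corner of $\sigma'$.

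There are at most $CR/h(R)$ links. The two members of a link lie in $\sigma$, have sides between $h(R)/2$ and $2h(R)$, and have intersecting closures.

Every dyadic square $b$ that contains a node chooses one of its nodes, $v(b)$, uniformly and independently. For any $b$, let $\hat b$ be the smallest dyadic square that contains $b$ and at least one node, and put $v(b)=v(\hat b)$.

For an active square $\sigma$, let $H_\sigma$ be the graph consisting of $v(b(\sigma))$ and the edges $\{v(b),v(b')\}$ for all links $(b,b')$ of $\sigma$. If $\sigma$ has side $R_0$, also join its destinations to $v(\sigma)$ by *access edges*. Loops are omitted. The graph $H_\sigma$ is connected, has all its nodes in $\sigma$, and contains $v(b(\sigma'))$ for each child $\sigma'$.

**Lemma 2** *The union of the graphs $H_\sigma$ contains a Steiner tree $T$ in which the path between any $s,t\in D$ uses only graphs $H_\sigma$ with $s\in\sigma$ or $t\in\sigma$.*

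*Proof* Take $v(b(\sigma))$ for the whole square as the root, and process the active squares by non-increasing side. When $\sigma$ is processed, $v(b(\sigma))$ is already in the tree. Attach the missing nodes of $H_\sigma$ one at a time by edges of $H_\sigma$.

Suppose a node is attached while $\sigma$ is processed. Its parent lies in $\sigma$. Unless the parent is the root, it was attached while a square meeting $\sigma$, and at least as large, was processed. That square contains $\sigma$. By induction, the path from a destination $t$ to the root uses only graphs $H_\sigma$ with $t\in\sigma$.

Finally, delete non-destination leaves repeatedly. This changes no path between destinations. □

### 4.3 The cost of a link

Let $N(b)$ be the number of nodes in $b$. Let $\lambda(b)$ be the side of the smallest dyadic square that contains $b$ and at least three nodes. For a link $e=(b,b')$, define

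$$
w_e=(\lambda(b)+\lambda(b'))^\alpha\Big(\frac1{1+N(b)}+\frac1{1+N(b')}\Big).
$$

The expression defining $W$ is monotone and subadditive in the edge probabilities, so it can be bounded link by link.

**Lemma 3** *Let $e=(b,b')$ be a link of a square of side $R$. Then*

1. *its edge contributes at most $Cw_e$ to $W$,*
2. *$\mathbb E_T\,\nu_{v(b)}+\mathbb E_T\,\nu_{v(b')}\le Cw_e$, and*
3. *its edge always costs at most $C(h(R)^\alpha+w_e)$.*

*Proof* The edge has length at most $\sqrt2(\lambda(b)+\lambda(b'))$. Note also that $N(\hat b)\ge(1+N(b))/2$.

If $\hat b=\hat b'$, there is no edge. Otherwise, $(v(b),v(b'))$ is uniform on the $N(\hat b)N(\hat b')$ possible pairs. Summing over the nodes of both squares bounds the contribution to $W$ by
$$C(\lambda(b)+\lambda(b'))^\alpha\,\frac{N(\hat b)+N(\hat b')}{N(\hat b)N(\hat b')}\le Cw_e.$$

For the second claim, consider a square of side $\lambda$ with at least three nodes. Each of its nodes has second nearest neighbour distance $\rho_i\le\sqrt2\lambda$. The open discs of radius $\rho_i/2$ around these nodes cover no point three times. Otherwise, the centre with the largest $\rho_i$ would have two nodes at distance less than $\rho_i$. Comparing areas gives $\sum\rho_i^2\le C\lambda^2$, and hence $\sum\nu_i\le C\lambda^\alpha$. It follows that $\mathbb E_T\,\nu_{v(b)}\le C\lambda(b)^\alpha/N(\hat b)\le Cw_e$, and likewise for $b'$.

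For the third claim, either $N(b)\ge3$ and $\lambda(b)\le2h(R)$, or $N(b)\le2$ and $\lambda(b)^\alpha\le3w_e$. The same holds for $b'$. □

Let $\Sigma$ be the sum of $w_e$ over all links of all active squares.

**Lemma 4** *Over the random instance, $\mathbb E\,\nu_s\le C$ for each node $s$, and*
$$\mathbb E\,\Sigma\le C\sum_Rm(R)R\,h(R)^{\alpha-3}.$$

*Proof* If $b$ has side $a\ge1$, then $N(b)$ is binomial with mean $a^2$, and $\mathbb P(N(b)\le a^2/2)\le e^{-a^2/8}$. Apply this to $b$ and its ancestors. It follows that every fixed moment of $a^2/(1+N(b))$ and of $\lambda(b)/a$ is bounded by a constant. By Hölder's inequality, a link of a square $\sigma$ of side $R$ satisfies $(\mathbb E\,w_e^2)^{1/2}\le Ch(R)^{\alpha-2}$.

Condition on the unlabelled set of positions, which determines $w_e$. The destinations form a uniformly random $k$-subset, so $\sigma$ is active with probability at most $\min\{1,kN(\sigma)/n\}$. As $\mathbb E\,N(\sigma)^2\le2R^4$, the Cauchy–Schwarz inequality gives
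$$\mathbb E\big[w_e\mathbf 1_{\sigma\text{ active}}\big]\le C\min\{1,kR^2/n\}\,h(R)^{\alpha-2}.$$
There are $n/R^2$ squares of side $R$, each with at most $CR/h(R)$ links. This proves the bound on $\mathbb E\,\Sigma$.

By the proof of Lemma 3, $\sum_{i\in V}\nu_i\le C\sum_b\lambda(b)^\alpha$, where $b$ ranges over the squares of side $R_0$. The expectation is at most $Cn$, and symmetry gives $\mathbb E\,\nu_s\le C$. □

### 4.4 The upper bound

Let $M_Q(R)$ count the pairs $(s,\sigma)$ in which $s$ has at least one partner, and $\sigma$ is a dyadic square of side $R$ containing $s$ or a partner of $s$. We say that $Q$ *fits* the profile $\theta$ if
$$M_Q(R)\le4k\,m(R)\theta(R)\quad\text{for all }R.$$

**Proposition 1** *We have $\mathbb E\,z^*\le Ck^2L$. For every profile $\theta$,*
$$
\mathbb E\max_{Q\text{ fits }\theta}\bar z(Q)\le Ck^2L\,\Psi(k/n)+Ck\sum_Rm(R)R\min\{1,\theta(R)\}^\gamma .
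$$

*Proof* Apply Lemma 1 to the tree of Lemma 2. There are at most $k$ access edges, each of bounded cost, so they contribute at most $Ck^2$. Every non-destination in $T$ equals $v(b)$ for a member $b$ of a link of an active square. Lemmas 2 and 3 therefore give, for all $Q$ simultaneously,
$$
\bar z(Q)\le Ck^2+Ck\Sigma+\sum_{s\in D}\nu_s+C\sum_RM_Q(R)\,R\,h(R)^{\alpha-1}.
$$

We always have $M_Q(R)\le km(R)$. If $Q$ fits $\theta$, then (4) gives $M_Q(R)\le16km(R)/h(R)^2$. By Lemma 4, the expected maximum is at most
$$Ck\sum_Rm(R)R\,h(R)^{\alpha-3},$$
where the term $R=R_0$ absorbs $Ck^2$. Now apply (4) and (3).

For the first claim, take $\theta\equiv1$, so that $h\equiv R_0$. We have $z^*\le k\,p(T)$. Lemmas 3 and 4 and (3) show that the expectation of $p(T)$ is at most $CkL$. □

**Theorem 1** *Let $2\le\alpha<3$ and $0\le q\le\binom k2$. Then*
$$
\mathbb E\max_{|Q|\le q}z(Q)\le\mathbb E\max_{|Q|\le q}\bar z(Q)\le Ck^2L\big(\Psi(k/n)+\Psi(q/k^2)\big).
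$$

*Proof* Put $\eta=q/k^2$ and $\theta(R)=\eta k/m(R)=\eta\max\{1,R^2/L^2\}$. A source with $d\ge1$ partners is counted at most $d+1\le2d$ times in $M_Q(R)$. Thus $M_Q(R)\le4q$, and every $Q$ with $|Q|\le q$ fits $\theta$.

It remains to bound the sum in Prop. 1, which vanishes if $\eta=0$. Otherwise, split it in three parts.

- The terms with $R\le L$ add up to at most $2kL\eta^\gamma$.
- A term with $L<R\le L/\sqrt\eta$ equals $kL\eta^\gamma(R/L)^{2-\alpha}$. For $\alpha>2$, these terms decrease geometrically. For $\alpha=2$, there are at most $C\ln(16/\eta)$ of them.
- The terms with $R>L/\sqrt\eta$ add up to at most $2kL\sqrt\eta\le2kL\eta^\gamma$.

The sum is therefore at most $CkL\Psi(\eta)$. □

*Remark 1* A random tree also gives values to the variables of the joint flow model $\mathcal F_3$ of Ivanova and Haugland. By their Props. 2 and 5, its constraints on $\pi$ then become (1d), (1e) and (2b). Theorem 1 thus applies equally when the power constraints of $\mathcal F_3$ are generated pair by pair.

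## 5 Matching Lower Bounds

A *form* for source $s$ is a finite non-negative combination $\Phi$ of values $u^s_i(r')$. Its *load* at $(i,r)$ is the sum of the coefficients of all $u^s_i(r')$ with $r'\le r$. The coefficient of $\pi^s_{ij}$ in $\Phi$ is the load at $(i,|ij|)$. Consequently,

$$
\text{if the load at every }(i,r)\text{ is at most }Cr^\alpha,\text{ then }\Phi\le C\operatorname{cost}(s).\tag{5}
$$

Our forms are integrals over families of cuts. The cuts must avoid places where nodes are unusually crowded, since the load there would be too large.

### 5.1 Cuts that avoid dense discs

Divide the plane into unit cells, and call two cells adjacent if their closures meet. For $\kappa\ge1$, a point $o$ is *regular* if, for all $m\ge1$, every connected set of $m$ cells that covers $o$ contains at most $\kappa m$ nodes.

There are at most $64^m$ such sets, as each is traced by a walk of fewer than $2m$ steps. Let $o$ be a fixed point, or a node on whose position we condition. By the exponential Markov inequality, a given set contains more than $\kappa m$ nodes with probability at most $e^{(3-\kappa)m}$. Hence

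$$
\mathbb P(o\text{ is not regular})\le\sum_{m\ge1}(64e^{3-\kappa})^m\longrightarrow0\qquad(\kappa\to\infty).\tag{6}
$$

For $K\ge1$, a disc $B(i,r)$ centred at a node is *dense* if it contains more than $Kr^2$ nodes, counting $i$. Give the edge $\{i,j\}$ *reduced length* zero if a dense disc centred at one end contains the other end. Otherwise, its reduced length is $|ij|$.

Let $d_o(j)$ be the minimum, over all nodes $i$ and all paths from $i$ to $j$, of $|oi|$ plus the reduced length of the path. Then

$$
d_o(j)\le|oj|,\qquad|d_o(i)-d_o(j)|\le|ij|,\qquad d_o\text{ is constant on the nodes of a dense disc.}\tag{7}
$$

**Lemma 5** *There is an absolute constant $\beta\ge1$ with the following property. For each $\kappa$, one can choose $K$ such that $|oj|\le\beta(d_o(j)+1)$ for all regular points $o$ and all nodes $j$.*

*Proof* Draw a polygonal route from $o$ to $j$ that attains $d_o(j)$. For each edge of reduced length zero, choose a dense disc containing it. Selecting greedily by decreasing radius gives a disjoint subfamily whose threefold enlargements cover all the chosen discs.

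For each enlargement in turn, replace the part of the route between its first and last visit by a chord. The surviving parts of the original route have total length at most $d_o(j)$. Keep the discs whose enlargements meet the final route, and let their radii be $r_1,r_2,\dots$. The final route has length at most $d_o(j)+6\sum r_l$.

Let $m$ cells meet the final route or a kept enlargement. These cells form a connected set. An enlargement with $6r_l\le1$ lies within distance one of the route, and any other meets $O(r_l^2)$ cells. For an absolute constant $\beta_0\ge1$, we obtain
$$m\le\beta_0\Big(d_o(j)+1+\sum_l(r_l+r_l^2)\Big).$$

Disc $l$ contains $N_l\ge\max\{1,Kr_l^2\}$ nodes, so $r_l+r_l^2\le2N_l/\sqrt K$. Disjointness and regularity give $\sum N_l\le\kappa m$. With $\sqrt K=4\beta_0\kappa$, it follows that $m\le2\beta_0(d_o(j)+1)$. Since $|oj|\le\sqrt2m$, we may take $\beta=3\beta_0$. □

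From now on, $K$ is chosen as in Lemma 5, and constants may depend on $\kappa$. Define
$$S_o(\rho)=\{j\in V:d_o(j)\le\rho\}.$$
For regular $o$ and $\rho\ge1$, we have

$$
V\cap B(o,\rho)\subseteq S_o(\rho)\subseteq B(o,\beta(\rho+1)),\qquad|S_o(\rho)|\le C\rho^2.\tag{8}
$$

### 5.2 How a generated flow affects the other sources

A generated flow crosses a cut on long or on short edges. In the first case, its own source pays through (2b). In the second case, the short edges belong to the shared tree, and every source pays through (1d). The next lemma combines the two cases.

**Lemma 6** *Let $R\ge1$ and $h>0$, and let $O$ be a finite set of regular points at mutual distances greater than $6\beta R$. For $o\in O$, let $P_o$ be a set of at most $k/h^2$ destinations, each lying outside $B(o,3\beta R)$ and having a partner in $B(o,R)$. Then there are forms $\Phi^s$, $s\in D$, such that every feasible solution to the relaxation of $\mathcal X_2+Q$ satisfies*
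$$\sum_{s\in D}\Phi^s\ge h^2R\sum_{o\in O}|P_o|,$$
*and the load of each $\Phi^s$ at $(i,r)$ is at most*
$$C\min\{r,h\}^3+Ch^2\Big(r+\frac{r^2}R\Big)\mathbf 1_{r\ge h}.\tag{9}$$

*Proof* For a node set $S$, define
$$
\operatorname{short}^s(S)=\sum_{\substack{(i,j):\ |ij|\le h,\\ |S\cap\{i,j\}|=1}}u^s_i(|ij|),\qquad
\operatorname{long}^s(S)=\sum_{i\notin S}u^s_i\big(\max\{h,\operatorname{dist}(i,S)\}\big),
$$
where the first sum is over ordered pairs and $\operatorname{dist}$ is Euclidean distance.

Let $S=S_o(\rho)$ with $R\le\rho\le2R$, and let $s'\in P_o$. By (8), $S$ contains a partner $t$ of $s'$, but not $s'$ itself. At least one unit of $x^{s't}$ therefore enters $S$. By (2b), at most $\operatorname{long}^{s'}(S)$ enters on arcs longer than $h$. On the other entering arcs, (2a), (1c) and (1d) give, for *every* $s\in D$,
$$x^{s't}_{ij}\le y_{ij}=X^s_{ij}+X^s_{ji}\le u^s_i(|ij|)+u^s_j(|ij|).$$
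Thus
$$\operatorname{short}^s(S)+\operatorname{long}^{s'}(S)\ge1\qquad s\in D,\ s'\in P_o.$$

Add these $k|P_o|$ inequalities, multiply by $h^2/k$, and use $h^2|P_o|\le k$. Integrating over $\rho$ and summing over $o$ proves the first claim for
$$
\Phi^s=\sum_{o\in O}\int_R^{2R}\Big(\operatorname{short}^s(S_o(\rho))+h^2\,\mathbf 1_{s\in P_o}\operatorname{long}^s(S_o(\rho))\Big)\,d\rho .
$$

Consider the load of the short terms at $(i,r)$, and put $r'=\min\{r,h\}$. If $B(i,r')$ is dense, the load is zero by (7). Otherwise, at most $Kr'^2$ nodes $j$ contribute. The discs $B(o,3\beta R)$ are disjoint, so at most two centres have cuts separating $i$ from $j$. For each centre, the separating values of $\rho$ have measure at most $r'$. The load is at most $2Kr'^3$.

The long terms have no load at $(i,r)$ if $r<h$. Otherwise, a cut contributes only if $i\notin S_o(\rho)$ and $\operatorname{dist}(i,S_o(\rho))\le r$. By (7), this requires $d_o(i)-r\le\rho<d_o(i)$. Each centre thus contributes at most $h^2\min\{r,R\}$. At most $C(1+r/R)^2$ of the discs $B(o,3\beta R)$ meet $B(i,r)$, and (9) follows. □

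### 5.3 The bound before any pair is generated

Fix $\varepsilon\in(0,1)$. Call a destination *good* if it is regular, has no other destination within distance $\delta L$, and has no other node within distance $\delta$. The last two conditions each fail with probability at most $4\delta^2$.

By (6), we can choose $\delta$ and $\kappa$, depending only on $\varepsilon$, so that a destination is good with probability at least $1-\varepsilon/4$. By Markov's inequality, the set $D^*$ of good destinations then satisfies

$$|D\setminus D^*|\le k/4\tag{10}$$

with probability at least $1-\varepsilon$. In this subsection and the next, put $R=\delta L/(6\beta)$.

**Lemma 7** *If (10) holds, then $z(\emptyset)\ge ck^2L\,\Psi(k/n)$.*

*Proof* Fix a feasible solution and a source $s$. We show that $\operatorname{cost}(s)\ge ckL\Psi(k/n)$.

Assume first that $R<1$, so that $L\Psi(k/n)\le C$. By (1a) and (1d),
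$$\sum_{t\in D^*\setminus\{s\}}\ \sum_{i\ne t}u^s_i(|it|)\ge|D^*|-1\ge k/4.$$
Good destinations are more than $\delta$ away from all other nodes. The load of this form is therefore zero for $r\le\delta$, and at most $Cr^2\le Cr^\alpha$ otherwise. The claim follows from (5).

Assume next that $R\ge1$, and let $1\le\rho\le2R$. By (8), the sets $S_t=S_t(\rho)$, $t\in D^*$, are disjoint, and $S_t\cap D=\{t\}$. By (1a) and (1c), at least one unit of $X^t$ leaves $t$, and nothing enters $t$. By (1b), no other node of $S_t$ has positive net inflow. Hence $\operatorname{out}(X^t,S_t)\ge1$, and (1c) gives
$$\sum_{t\in D^*}\big(\operatorname{out}(X^s,S_t)+\operatorname{in}(X^s,S_t)\big)\ge|D^*|\ge3k/4.$$

The total net outflow of $X^s$ from these sets equals the total net inflow at the remaining nodes. That inflow is at most one at a destination, and at most zero elsewhere. Thus
$$\sum_{t\in D^*}\big(\operatorname{out}(X^s,S_t)-\operatorname{in}(X^s,S_t)\big)\le k/4.$$
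Subtraction yields $\sum_{t\in D^*}\operatorname{in}(X^s,S_t)\ge k/4$. By (1d),
$$
\Phi=\int_1^{2R}\rho^{\alpha-3}\sum_{t\in D^*}\ \sum_{i\notin S_t(\rho),\,j\in S_t(\rho)}u^s_i(|ij|)\,d\rho\ \ge\ \frac k4\int_1^{2R}\rho^{\alpha-3}d\rho\ \ge\ ckL\Psi(k/n).
$$

The load of $\Phi$ at $(i,r)$ is zero if $B(i,r)$ is dense. Otherwise, a given $t$ contributes only for $\rho\in[d_t(i)-r,d_t(i))\cap[1,2R]$. By (8), the integrand is then at most
$$\rho^{\alpha-3}\,|B(i,r)\cap S_t(\rho)|\le C\rho^{\alpha-3}\min\{r,\rho\}^2\le C\min\{r,R\}^{\alpha-1}.$$
Each $t$ thus contributes at most $C\min\{r,R\}^\alpha$, and at most $C(1+r/R)^2$ of them contribute. As $\alpha\ge2$, the load is at most $Cr^\alpha$, and (5) applies. □

*Remark 2* For $\alpha\ge3$, use the weight $1$ instead of $\rho^{\alpha-3}$. The loads are then at most $Cr^3$. They vanish for $r<K^{-1/2}$, because all such discs are dense, and so they are at most $Cr^\alpha$. Hence (10) implies $z(\emptyset)\ge ck^2L$. The proof of $\mathbb E\,z^*\le Ck^2L$ is valid for all $\alpha\ge2$. For $\alpha\ge3$, the answer to Problem 1 is therefore $\Theta(k^2L)$ for every $q$.

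### 5.4 Balanced selections

**Theorem 2** *Let $2\le\alpha<3$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, all balanced sets $Q$ simultaneously satisfy*
$$z(Q)\ge ck^2L\big(\Psi(k/n)+(|Q|/k^2)^\gamma\big).$$
*In particular, $z_3\ge ck^2L$ with probability at least $1-\varepsilon$.*

*Proof* Assume (10), and put $q=|Q|$, $\eta=q/k^2$ and $h=1/(2\sqrt\eta)$. By Lemma 7, it suffices to prove $z(Q)\ge ck^2L\eta^\gamma$. If $R<\max\{1,h\}$, then $\eta\le Ck/n$, and this also follows from Lemma 7.

Otherwise, apply Lemma 6 with $O=D^*$, letting $P_t$ be the set of partners of $t$. The distance conditions hold because $6\beta R=\delta L$. Balance gives $|P_t|\le4q/k=k/h^2$, and
$$\sum_{t\in D^*}|P_t|\ge2q-\frac k4\cdot\frac{4q}k=q.$$

Since $h\le R$ and $2\le\alpha<3$, multiplying (9) by $h^{\alpha-3}$ gives at most $Cr^\alpha$. By (5),
$$z(Q)\ge c\,h^{\alpha-1}Rq\ge c\,k^2L\,\eta^{(3-\alpha)/2}.$$
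For the last claim, the set of all pairs is balanced and has $\eta\ge1/4$. □

### 5.5 Squared distances

For $\alpha=2$, Theorems 1 and 2 differ by a logarithm. Both orders occur.

Order the destinations so that those in any dyadic square are consecutive. For an integer $1\le d<k/2$, let $Q_d$ consist of the pairs at cyclic distance at most $d$ in this order. It is balanced and has $dk$ pairs.

**Theorem 3** *Let $\alpha=2$.*

1. *If a balanced set $Q$ is fixed before the nodes are placed, then*
$$\mathbb E\,z(Q)\ge ck^2L\big(\Psi(k/n)+\Psi(|Q|/k^2)\big).$$
2. *If $\ln^2k\le d<k/2$, then*
$$\mathbb E\,z(Q_d)=\Theta\Big(k^2L\big(\Psi(k/n)+\sqrt{|Q_d|/k^2}\big)\Big).$$

*Proof* For the first claim, put $q=|Q|$ and $\eta=q/k^2$. Balance implies $\eta\ge1/(4k)$. If $\eta\le k/n$, or if $\eta$ is bounded below by a constant, the claim follows from Theorem 2 with $\varepsilon=1/2$. We may thus assume that $\eta>k/n$ and that $\eta$ is small.

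We apply Lemma 6 at all the scales
$$R=2^jL\le\frac L{14\beta\sqrt\eta}\quad(j=0,1,\dots),\qquad h=\frac L{3R\sqrt\eta}.$$
There are at least $c\ln(16/\eta)$ of them.

Fix a scale. Since $7\beta R\le\sqrt n$, the square contains at least $cn/R^2$ disjoint grid squares of side $7\beta R$. For the centre $o$ of one of them, let $Y$ count the destinations that lie outside $B(o,3\beta R)$ and have a partner in $B(o,R)$.

Let $a$ be the probability that a given node falls in $B(o,R)$, so that $3R^2/n\le a\le4R^2/n$. Then $ka\ge1$, $aq\ge3/4$ and $4qa/k\le1$. A destination with $g\le4q/k$ partners has one in $B(o,R)$ with probability at least $ga/2$. Independently, it lies outside $B(o,3\beta R)$ with probability at least $1/3$. Also, $Y$ is at most $4q/k$ times the number of destinations in $B(o,R)$. Therefore
$$\mathbb E\,Y\ge aq/3,\qquad\mathbb E\,Y^2\le(4q/k)^2\cdot2(ka)^2=32(aq)^2.$$

The Paley–Zygmund inequality gives $\mathbb P(Y\ge aq/6)\ge1/1152$. Choose $\kappa$ so that the probability in (6) is at most $1/2304$. Let $O$ consist of the regular centres with $Y\ge aq/6$, and let $P_o$ consist of $\lceil aq/6\rceil$ of the destinations counted by $Y$. Then
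$$|P_o|\le2aq\le9qR^2/n=k/h^2,\qquad\mathbb E\sum_{o\in O}|P_o|\ge c\,\frac n{R^2}\,aq\ge cq.$$

Divide the forms of Lemma 6 by $h$. Their sum over $s$ is at least $hR\sum_o|P_o|$, and the expectation of this quantity is at least $ck^2L\sqrt\eta$.

Now add these forms over all scales. By (9), the total load for one source at $(i,r)$ is at most
$$
C\sum_j\frac{\min\{r,h\}^3}h+Cr\sum_{j:\,h\le r}h+Cr^2\sum_j\frac hR .
$$
The first two terms are $O(r^2)$, because $h$ is halved from one scale to the next. So is the third, because $h/R=4^{-j}/(3L\sqrt\eta)\le4^{-j}$. By (5), $\mathbb E\,z(Q)\ge ck^2L\Psi(\eta)$. This proves the first claim, since $\eta>k/n$.

For the second claim, consider an active square $\sigma$. At most $|D\cap\sigma|+2d$ destinations lie in $\sigma$ or have a partner there. Thus $M_{Q_d}(R)\le k+2d\,m(R)$, and $Q_d$ fits the profile $\theta(R)=d/k+1/m(R)$. By (3),
$$
\sum_Rm(R)R\sqrt{\theta(R)}\le4kL\sqrt{d/k}+\sum_RR\sqrt{m(R)}\le4\sqrt{dn}+C\sqrt n\ln k .
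$$
For $d\ge\ln^2k$, this is at most $C\sqrt{dn}=CkL\sqrt{d/k}$. Prop. 1 gives the upper bound, and Theorem 2 gives the lower bound. □

*Remark 3* Take $\alpha=2$, $n=k^2$ and $d=\lfloor\sqrt k\rfloor$. Any balanced set of $dk$ pairs fixed in advance then has an expected bound $\Theta(\ln k)$ times that of $Q_d$.

## 6 Consequences for Constraint Generation

**Corollary 1** *Let $2\le\alpha<3$. Both $\mathbb E\,z_3$ and $\mathbb E\,z^*$ are $\Theta(k^2L)$. For every integer $q$ with $k/4\le q\le\binom k2$,*
$$
\frac{\mathbb E\max_{|Q|\le q}z(Q)}{\mathbb E\,z_3}=\Theta\big(\Psi(k/n)+\Psi(q/k^2)\big).
$$
*Every balanced set of $q$ pairs fixed in advance attains this order.*

*Proof* The first claim follows from Prop. 1 and Theorem 2. There is a graph on $D$ with $q$ edges whose degrees differ by at most one. Its maximum degree is $\lceil2q/k\rceil\le4q/k$, so balanced sets exist. Now combine Theorem 1 with Theorem 2 if $\alpha>2$, and with Theorem 3 if $\alpha=2$. □

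**Corollary 2** *Let $2\le\alpha<3$ and $\varepsilon,\tau\in(0,1)$. There is a $c_0=c_0(\alpha,\varepsilon,\tau)>0$ such that the following holds with probability at least $1-\varepsilon$ whenever $k\le c_0n$. Every $Q$ with $\bar z(Q)\ge\tau z_3$ has more than $c_0k^2$ pairs. In particular, a scheme that adds one matching per round needs more than $2c_0k$ rounds to reach $\tau z_3$.*

*Proof* By Theorem 2, $z_3\ge ck^2L$ with probability at least $1-\varepsilon/2$. Let $c_0\le1/4$. By Theorem 1 and Markov's inequality, with probability at least $1-\varepsilon/2$,
$$\max_{|Q|\le c_0k^2}\bar z(Q)\le(4C/\varepsilon)\,\Psi(c_0)\,k^2L.$$
Choose $c_0$ so that $(4C/\varepsilon)\Psi(c_0)<\tau c$. A matching has at most $k/2$ pairs. □

*Remark 4* The first $d$ rounds of a round-robin tournament on $D$ form a balanced set of $d\lfloor k/2\rfloor$ pairs. By Corollary 1, no rule for choosing $d$ matchings beats this schedule by more than a constant factor in expectation. The set produced by the rule of Ivanova and Haugland is balanced as long as its matchings contain at least $k/4$ pairs on average. Theorem 2 then applies to it as well.

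## 7 Conclusion and Future Work

For uniform planar instances with $2\le\alpha<3$, we have determined the order of the best expected LP bound obtainable from $q\ge k/4$ destination pairs. When destinations are sparse enough, a fixed fraction of the full bound requires a fixed fraction of all pairs. Neither a better selection rule nor further inequalities on the tree variables changes this order. An asymptotically smaller model of comparable strength needs different constraints on the power variables.

Three questions remain open. For $0<q<k/4$, our upper bound holds, but we do not claim that it is tight. For $\alpha=2$, we have not determined whether maximum weight matchings gain the logarithm of Theorem 3. For small ratios $n/k$, the progress of CG depends on constants that our methods do not identify.
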